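# A Short Convergence Proof for Asynchronous Doubly Stochastic Sparse Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyDSSKL (Gu, Miao, Huo, and Huang 2018) is a lock-free algorithm that trains sparse kernel models by sampling both data and coordinates. Its main theorem gives a sublinear rate for convex losses and a linear rate under optimal strong convexity. The existing analysis compares consecutive step lengths by induction and then shows that every update decreases the expected objective. In this paper, we give a short, self-contained proof that needs neither step. We sum a standard one-step inequality over an outer loop with explicit weights, and bound the errors by the Cauchy–Schwarz inequality. Both rates follow with their published constants, under a weaker steplength condition. The same one-step inequality also gives a corrected form of the non-convex guarantee.

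## Introduction

Random features turn kernel learning into linear learning, and a 1-norm penalty keeps the resulting model small (Rahimi and Recht 2007; Yen et al. 2014). The training problem then has many samples and many coordinates. Gu et al. (2018) designed AsyDSSKL for this problem. Their Theorem 1 bounds the expected objective gap at the *last* iterate of each outer loop.

However, bounding the last iterate is delicate, because the gradients are both stale and noisy. The known argument (Gu, Huo, and Huang 2016) follows Liu and Wright (2015). A long induction shows that the expected squared step length shrinks by at most a factor $\rho$ per update. This yields monotonicity of the expected objective, and the rates come afterwards. The induction has its own steplength restriction, which forces the dimension to exceed 16 and is not among the hypotheses of the 2018 theorem. Under those hypotheses alone, monotonicity can fail (Remark 2).

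To avoid these difficulties, we treat an outer loop as a whole and prove one inequality between its endpoints.

**Novelties.** This paper makes two contributions.

1. We prove the theorem exactly as stated, for every dimension and every $\rho>1$, without the induction or per-update monotonicity. The parameters $\rho,\theta_1,\theta_2,\theta'$ and the restricted Lipschitz constant disappear from the analysis.
2. We bound staleness and sampling noise by a single path length, and give weights that absorb this error with no loss in the constants. The one-step inequality and the use of past iterates as comparison points are known ideas, credited below.

**Notations.** We use the following conventions.

1. $e_j$ is the $j$-th standard basis vector of $\mathbb R^n$, and $(a)_+=\max\{a,0\}$.
2. $\mathcal P_{\eta g}(u)=\arg\min_w\{\frac12\|w-u\|^2+\eta g(w)\}$.
3. A norm without a subscript is Euclidean.

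## Related Works

Two lines of work supply our tools.

**Asynchronous coordinate methods.** The closest work is the preprint of Gu, Huo, and Huang (2016), which analyzes the block version of the same algorithm. Our comparison is with that analysis. We have not been able to consult the appendix cited in the 2018 proceedings paper, or the proofs in its journal extension (Gu et al. 2022).

Our potential function and one-step inequality are of the kind used by Lu and Xiao (2015) and Liu and Wright (2015). For exact partial gradients, Sun, Hannah, and Yin (2017) and Traoré, Salzo, and Villa (2022) already avoid the step-length induction, by adding recent steps to a Lyapunov function. Their algorithms do not sample the data. Meng et al. (2017) sample both data and coordinates, but assume strong convexity and average the inner iterates.

**Last-iterate analysis.** Comparing the current iterate with earlier ones goes back to Zhang (2004) and Shamir and Zhang (2013). Weighted forms appear in Zamani and Glineur (2025) and Liu and Zhou (2024). Condat and Richtárik (2026) give exact last-iterate bounds for proximal SGD with prescribed noise levels. Here the noise is instead bounded by the distance to the snapshot, as in Reddi et al. (2016), and it must be absorbed completely.

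## Asynchronous Doubly Stochastic Sparse Kernel Learning

We recall the problem and then the algorithm.

### Sparse Kernel Learning with Random Features

With $n$ random features and $l$ samples, the problem is

$$\min_{w\in\mathbb R^n}P(w)=F(w)+g(w),\qquad F=\frac1l\sum_{i=1}^l f_i,\qquad g(w)=\lambda\|w\|_1, \tag{1}$$

where $f_i$ is the smooth loss on sample $i$ and $\lambda\ge0$.

### AsyDSSKL Algorithm

Let $\eta=\gamma/L_{\max}$, where $\gamma>0$ is the steplength and $L_{\max}$ is defined below. The point $w^0$ is given. Outer loop $s$ sets $x_0=w^s$, computes $\nabla F(x_0)$, performs $m\ge1$ updates, and returns $w^{s+1}=x_m$. Update $t=0,\dots,m-1$ has three steps.

1. **Read:** A thread obtains a possibly inconsistent copy $\widehat x_t$ of the shared vector.
2. **Compute:** It draws a mini-batch $\mathcal B_t$ and a coordinate $j(t)$, and evaluates that coordinate of
$$v_t=\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\big(\nabla f_i(\widehat x_t)-\nabla f_i(x_0)\big)+\nabla F(x_0).$$
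3. **Update:** It sets $x_{t+1}=x_t+\Delta_t$, where
$$\Delta_t=(d_t)_{j(t)}\,e_{j(t)},\qquad d_t=\mathcal P_{\eta g}(x_t-\eta v_t)-x_t.$$

Let $\mathcal F_t$ be the history before the draws of update $t$, including the read $\widehat x_t$. Given $\mathcal F_t$, the draws $\mathcal B_t$ and $j(t)$ are uniform and independent. This is the sampling model behind the identities $\mathbb E[v_t\mid\mathcal F_t]=\nabla F(\widehat x_t)$ and $\mathbb E_{j(t)}\Delta_t=d_t/n$ used by Gu et al. (2018).

## Convergence Rate Analysis of AsyDSSKL

We first list the assumptions, all taken from Gu et al. (2018), and then state the rates.

### Preliminaries

**Optimal Strong Convexity:** Write $P^*$ for the optimal value of (1), $\mathcal S$ for its solution set, and $\mathcal P_{\mathcal S}$ for the Euclidean projection onto $\mathcal S$.

**Assumption 1.** *$\mathcal S\neq\emptyset$.*

**Assumption 2** (Optimal strong convexity). *$P$ is convex, and for some $\ell>0$ and all $w$,*
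$$P(w)-P^*\ge\tfrac\ell2\|w-\mathcal P_{\mathcal S}(w)\|^2.$$

Convexity of $P$ is equivalent to convexity of $F$. Indeed, $g$ is piecewise affine on every line. If $P$ is convex, the derivative of $F$ along the line is therefore piecewise nondecreasing. Being continuous, it is nondecreasing.

**Lipschitz Smoothness:** The original theorem involves three constants.

**Assumption 3** (Lipschitz smoothness). *For all $i,j,w,w'$ and all $\alpha\in\mathbb R$,*
$$\begin{aligned}
\|\nabla f_i(w)-\nabla f_i(w')\|&\le L_{nor}\|w-w'\|,\\
\|\nabla f_i(w+\alpha e_j)-\nabla f_i(w)\|&\le L_{res}|\alpha|,\\
\|\nabla f_i(w+\alpha e_j)-\nabla f_i(w)\|_\infty&\le L_{\max}|\alpha|.
\end{aligned}$$

Put $\Lambda_{nor}=L_{nor}/L_{\max}$, $\Lambda_{res}=L_{res}/L_{\max}$ and $L_0=\min\{L_{\max},L_{nor}\}$. Changing one coordinate at a time gives $\|\nabla F(w+\xi)-\nabla F(w)\|_\infty\le L_0\|\xi\|_1$. Integrating along a segment,

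$$F(w+\xi)\le F(w)+\langle\nabla F(w),\xi\rangle+\tfrac{L_0}2\|\xi\|_1^2. \tag{2}$$

**Bound of Delay:** A read may miss some recent updates of the current outer loop.

**Assumption 4** (Bound of delay). *There is an integer $\tau\ge0$ such that, for every $t$,*
$$x_t-\widehat x_t=\sum_{k\in K(t)}\Delta_k\quad\text{with}\quad K(t)\subseteq\{(t-\tau)_+,\dots,t-1\}.$$

### Convergence Rate Analysis

Complete proofs of the two theorems are in the Appendix.

**Convex Setting.** Define
$$\Phi(w)=P(w)-P^*+\frac{L_{\max}}{2\gamma}\|w-\mathcal P_{\mathcal S}(w)\|^2.$$

**Theorem 1.** *Let $P$ be convex, let Assumptions 1, 3 and 4 hold, and suppose*

$$\frac{L_{\max}}{\gamma}\ \ge\ L_0\Big(1+\frac{\tau^2}{n}\Big)+\frac{2L_{nor}(m-1)}{\sqrt n}. \tag{3}$$

*Then, for all $s\ge0$,*

$$\mathbb EP(w^s)-P^*\le\frac{n\Phi(w^0)}{n+ms}=\frac{nL_{\max}\|w^0-\mathcal P_{\mathcal S}(w^0)\|^2+2\gamma n\,(P(w^0)-P^*)}{2\gamma n+2m\gamma s}. \tag{4}$$

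*If Assumption 2 also holds, then*

$$\mathbb EP(w^s)-P^*\le\Big(1+\frac{m\gamma\ell}{n(\ell\gamma+L_{\max})}\Big)^{-s}\Phi(w^0). \tag{5}$$

**Remark 1.** This contains Theorem 1 of Gu et al. (2018). Their conclusions are exactly (4) and (5). Their hypothesis is that, for some $\rho>1$,

$$1-\Lambda_{nor}\gamma-\frac{\gamma\tau\theta'}{n}-\frac{2(\Lambda_{res}\theta_1+\Lambda_{nor}\theta_2)\gamma}{\sqrt n}\ge0, \tag{6}$$

where
$$\theta_1=\sum_{k=1}^{\tau}\rho^{k/2}\ge0,\qquad \theta_2=\sum_{k=1}^{m-1}\rho^{k/2}\ge m-1,\qquad \theta'=\sum_{k=1}^{\tau}\rho^k\ge\tau.$$
Multiplying (6) by $L_{\max}/\gamma$ shows that it implies (3).

**Remark 2.** Condition (6) does not make $\mathbb EP(x_t)$ monotone in $t$. Take $n=1$, $m=2$, $\tau=0$, batches of size one, and
$$f_1(w)=(w-1)^2,\qquad f_2(w)=(2w-1)^2,\qquad\lambda=3.$$
The unique minimizer is $0$, and all three Lipschitz constants equal $8$. Condition (6) holds with $\rho=4$ and $\gamma=1/5$, so that $\eta=1/40$. From $x_0=-\eta$, the algorithm reaches $x_1=0$. If it then draws $f_1$, it moves to $x_2=3\eta^2$. Hence $\mathbb EP(x_2)>\mathbb EP(x_1)$.

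**Non-Convex Setting.** Here stationarity is measured by $\widetilde\nabla P(w_t^s)=-d_t/\eta$, where $w_t^s$ denotes the iterate $x_t$ of outer loop $s$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and suppose $\kappa:=\frac1\gamma-\frac12-\frac{\Lambda_{nor}(m-1)}{2\sqrt n}>0$. After $S$ outer loops, with $T=Sm$,*

$$\frac1T\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\mathbb E\|\widetilde\nabla P(w_t^s)\|^2\le\frac{L_{\max}}{\gamma}\cdot\frac{n\,(P(w^0)-P^*)}{\gamma\kappa T}. \tag{7}$$

**Remark 3.** Theorem 2 of Gu et al. (2018) has a quantity no larger than $\kappa$ in place of $\kappa$, but omits the factor $L_{\max}/\gamma$. That printed bound cannot hold in general. Multiplying every $f_i$ and $\lambda$ by $\alpha>0$ changes neither its hypotheses nor the iterates, yet multiplies its left side by $\alpha^2$ and its right side by $\alpha$.

## Conclusion

We proved both convex rates of AsyDSSKL from one weighted sum over an outer loop. The proof keeps the published constants, covers the whole published range of steplengths, and needs no comparison of consecutive step lengths. An unweighted sum gives the non-convex rate.

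## Appendix

Fix an outer loop. Sums over $t$ run from $0$ to $m-1$ unless indicated otherwise. Each iterate takes finitely many values, so all expectations are finite. Define

$$\delta_t=\mathbb EP(x_t)-P^*,\qquad h_t=\delta_{t+1}-\delta_t,\qquad r_t=(\mathbb E\|d_t\|^2)^{1/2},$$
$$R_t=\sum_{k=0}^{t-1}r_k,\qquad D_t=\sum_{k=(t-\tau)_+}^{t-1}r_k,$$
$$a_t=\frac{L_{nor}}{\sqrt n}\,r_tR_t-\Big(\frac1\eta-\frac{L_0}2\Big)r_t^2,\qquad b_t=\frac{r_t^2}{2\eta}+\frac{L_0}{2n}D_t^2.$$

### One Update

**Lemma 1.** *Under Assumptions 1, 3 and 4,*
$$nh_t\le a_t. \tag{8}$$
*If $F$ is convex, then for every bounded $\mathcal F_t$-measurable $z$,*
$$nh_t+\frac n{2\eta}\mathbb E\big[\|x_{t+1}-z\|^2-\|x_t-z\|^2\big]+\mathbb E[P(x_t)-P(z)]\le a_t+b_t. \tag{9}$$

*Proof.* Let $u_t=\nabla F(x_t)-v_t$. Given $\mathcal F_t$, its mean is $\nabla F(x_t)-\nabla F(\widehat x_t)$ and its variance is at most $L_{nor}^2\|\widehat x_t-x_0\|^2$. The vectors $x_t-\widehat x_t$ and $\widehat x_t-x_0$ are sums over complementary subsets of $\Delta_0,\dots,\Delta_{t-1}$. Thus
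$$\mathbb E[\|u_t\|^2\mid\mathcal F_t]\le L_{nor}^2\big(\|x_t-\widehat x_t\|^2+\|\widehat x_t-x_0\|^2\big)\le L_{nor}^2\Big(\sum_{k<t}\|\Delta_k\|\Big)^2.$$
Since $\|\Delta_k\|_1=\|\Delta_k\|$ and $\mathbb E\|\Delta_k\|^2=r_k^2/n$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E\langle u_t,d_t\rangle\le\frac{L_{nor}}{\sqrt n}r_tR_t,\qquad \mathbb E\|x_t-\widehat x_t\|_1^2\le\frac{D_t^2}n. \tag{10}$$

Apply (2) with $w=x_t$ and $\xi=\Delta_t$, and average over $j(t)$. Since $g$ is separable,
$$nh_t\le\mathbb E\Big[\langle\nabla F(x_t),d_t\rangle+\tfrac{L_0}2\|d_t\|^2+g(x_t+d_t)-g(x_t)\Big].$$
The proximal step satisfies $-v_t-d_t/\eta\in\partial g(x_t+d_t)$, so
$$g(x_t+d_t)\le g(z)+\langle v_t+d_t/\eta,\ z-x_t-d_t\rangle.$$
Combining these two inequalities with (10) and $\mathbb E[v_t\mid\mathcal F_t]=\nabla F(\widehat x_t)$, we obtain
$$nh_t\le a_t+\mathbb E\Big[g(z)-g(x_t)+\langle\nabla F(\widehat x_t),z-x_t\rangle+\tfrac1\eta\langle d_t,z-x_t\rangle\Big]. \tag{11}$$
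Taking $z=x_t$ proves (8).

For (9), convexity of $F$ and (2), both applied at $\widehat x_t$, give
$$\langle\nabla F(\widehat x_t),z-x_t\rangle\le F(z)-F(x_t)+\tfrac{L_0}2\|x_t-\widehat x_t\|_1^2.$$
Expanding the square and averaging over $j(t)$ gives
$$2\,\mathbb E\langle d_t,z-x_t\rangle=r_t^2-n\,\mathbb E\big[\|x_{t+1}-z\|^2-\|x_t-z\|^2\big].$$
Substitute both into (11) and use the second bound in (10). ∎

### The Weights

The last gap is related to the sum of the gaps by
$$m\delta_m=\sum_t\delta_t+\sum_t(t+1)h_t. \tag{12}$$
We will split the coefficient $t+1$ into two parts. One is handled by (8), and the other by (9) with $z$ an earlier iterate.

Let $p_t\ge0$ solve $p_t(1+p_t)=t/n$. For $0\le t<m$, set
$$q_t=1+\frac{m-1-t}n,\qquad c_t=\min\Big\{p_t,\frac{p_t^2}{q_t}\Big\},\qquad \mu_t=\frac1n+p_t+p_t(p_t-q_t)_+.$$
Then $c_0=0$, and $c_t$ is nondecreasing because $p_t$ increases and $q_t$ decreases. Also $c_tq_t=p_t^2-p_t(p_t-q_t)_+$, so
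$$t+1=nc_tq_t+n\mu_t. \tag{13}$$

**Lemma 2.** *Let $\omega_t=1+c_t+2\mu_t$ and $W=\sum_t\omega_tr_t^2$. Then*
$$\sum_t(1+c_t)D_t^2\le\tau^2W,\qquad\sum_t(1+c_t+\mu_t)\,r_tR_t\le(m-1)W.$$

*Proof.* For $k\le t$, the definition of $p_t$ gives
$$n(p_t-p_k)(1+p_t+p_k)=t-k. \tag{14}$$
In particular $p_{i+1}\le p_i+1/n\le\mu_i$. Hence $\omega_i\ge1+p_i+p_{i+1}$, that is, $1/\omega_i\le n(p_{i+1}-p_i)$. By Cauchy–Schwarz,
$$\Big(\sum_{i=k}^{t-1}r_i\Big)^2\le n(p_t-p_k)\sum_{i=k}^{t-1}\omega_ir_i^2. \tag{15}$$

Take $k=(t-\tau)_+$. Since $c_t\le p_t$, (14) gives $(1+c_t)\,n(p_t-p_k)\le\tau$. Each index $i$ appears in (15) for at most $\tau$ values of $t$, which proves the first claim.

For the second, use (15) with $k=0$, the inequality $(1+c_t+\mu_t)^2\le\omega_t(1+c_t+\mu_t/2)$, and Cauchy–Schwarz:
$$\Big(\sum_t(1+c_t+\mu_t)r_tR_t\Big)^2\le N\sum_{i<t}\omega_ir_i^2\,\omega_tr_t^2\le\frac{NW^2}2,\qquad N:=\sum_tnp_t\Big(1+c_t+\frac{\mu_t}2\Big).$$
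It remains to show $N\le2(m-1)^2$. From $np_t(1+p_t)=t$ and $n\ge1$,
$$np_t(1+c_t)\le t,\qquad np_t\mu_t\le t+t(p_t-q_t)_+.$$
Since $q_t\ge(m-t)/n$, comparison with an integral gives
$$\sum_t(p_t-q_t)_+\le\sum_{i\ge1}\Big(p_{m-1}-\frac in\Big)_+\le\frac{np_{m-1}^2}2\le\frac{m-1}2.$$
As $\sum_t t\le(m-1)^2$, we conclude that $N\le\frac32(m-1)^2+\frac14(m-1)^2\le2(m-1)^2$. ∎

### Proof of Theorem 1

*Descent over an outer loop.* Sum (8) and use $\sum_tr_tR_t=\sum_{k<t}r_kr_t\le\frac{m-1}2\sum_tr_t^2$:
$$n(\delta_0-\delta_m)\ge\Big(\frac1\eta-\frac{L_0}2-\frac{L_{nor}(m-1)}{2\sqrt n}\Big)\sum_tr_t^2. \tag{16}$$
By (3), $\delta_m\le\delta_0$. Thus $\varepsilon_s:=\mathbb EP(w^s)-P^*$ is nonincreasing in $s$.

*The weighted sum.* Sum (9) with $z=\mathcal P_{\mathcal S}(x_0)$. By (12) and $\|x_m-\mathcal P_{\mathcal S}(x_m)\|\le\|x_m-z\|$,
$$n\mathbb E\Phi(x_m)+m\delta_m-n\mathbb E\Phi(x_0)\le\sum_t(a_t+b_t)+\sum_t(t+1)h_t. \tag{17}$$

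Next, sum (9) over $t\ge k$ with $z=x_k$, and drop the nonnegative term $\frac n{2\eta}\mathbb E\|x_m-x_k\|^2$:
$$\sum_{t\ge k}nq_th_t=\sum_{t\ge k}(nh_t+\delta_t-\delta_k)\le\sum_{t\ge k}(a_t+b_t).$$
Multiplying by $c_k-c_{k-1}\ge0$ and summing over $k=1,\dots,m-1$ gives $\sum_tnc_tq_th_t\le\sum_tc_t(a_t+b_t)$. Moreover, $n\mu_th_t\le\mu_ta_t$ by (8). By (13), the right side of (17) is therefore at most

$$\begin{aligned}
&\sum_t\big[(1+c_t+\mu_t)a_t+(1+c_t)b_t\big]\\
&\quad=\sum_t(1+c_t+\mu_t)\Big(\frac{L_{nor}}{\sqrt n}r_tR_t+\frac{L_0}2r_t^2\Big)+\frac{L_0}{2n}\sum_t(1+c_t)D_t^2-\frac W{2\eta}\\
&\quad\le\frac W2\Big(\frac{2L_{nor}(m-1)}{\sqrt n}+L_0+\frac{L_0\tau^2}n-\frac1\eta\Big)\le0.
\end{aligned}$$

The last line uses Lemma 2, $1+c_t+\mu_t\le\omega_t$, and (3). We have shown that
$$n\mathbb E\Phi(w^{s+1})+m\varepsilon_{s+1}\le n\mathbb E\Phi(w^s). \tag{18}$$

*The two rates.* Sum (18) over the first $s$ outer loops. Since $\varepsilon_s$ is nonincreasing and $\varepsilon_s\le\mathbb E\Phi(w^s)$, we get $(n+ms)\varepsilon_s\le n\Phi(w^0)$. This is (4).

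Under Assumption 2, $\Phi\le(1+\frac1{\eta\ell})(P-P^*)$. Hence (18) gives
$$\Big(1+\frac{m\eta\ell}{n(1+\eta\ell)}\Big)\mathbb E\Phi(w^{s+1})\le\mathbb E\Phi(w^s).$$
Iterating, and using $\varepsilon_s\le\mathbb E\Phi(w^s)$ and $\eta=\gamma/L_{\max}$, proves (5). ∎

### Proof of Theorem 2

Inequality (16) uses neither convexity nor (3), and its bracket is at least $L_{\max}\kappa$. Sum it over the $S$ outer loops, use $P\ge P^*$, and substitute $r_t^2=\eta^2\,\mathbb E\|\widetilde\nabla P(w_t^s)\|^2$. This gives (7). ∎
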